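# Certifying CVaR-Cost POMDP Planning via the Simulated Effective Sample Size, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle belief planners for POMDPs with a CVaR immediate cost are currently analyzed under a uniform bound on a Rényi divergence. That bound is usually unknown and can be exponential in the horizon, and the analysis excludes resampling. We show that it can be replaced by a quantity the planner can measure: the mean inverse effective sample size $\kappa$ of its simulated beliefs, with particles grouped by root ancestor. The simulator must keep the successor state that generated each observation. We assume bounded costs, finitely many actions, and resampling, if any, that is unbiased and negatively associated. For any policy, the executed and simulated values, averaged over the root particles, then differ at depth $k$ by $O(\alpha^{-1}\sqrt{\kappa(1+(k+1)\log|A|)})$ times the cost range.

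We prove three limits on further improvement. For $\alpha\le 1/2$ and no discounting, the rate is optimal in the worst case, and every planner with the same number of prior samples incurs regret of that order. For history policies and $\alpha<1$, small $\kappa$ is necessary for accuracy over all costs in *every* model satisfying an atomlessness condition. Finally, the guarantee fails if $\kappa$ is measured on the deployed filter instead.

## 1 Introduction

A risk-averse agent must account for dangerous states that occupy a small part of its belief. When the belief is represented by particles, these are the states most easily lost. The planner may then report low risk because it no longer represents the danger.

Pariente and Indelman (2026) formulate risk aversion by applying Conditional Value at Risk (CVaR) to the immediate cost under the belief. Their central result, Theorem 5.2, bounds the error of an $N$-particle approximation by $\tilde O(d^2/(\alpha\sqrt N))$ per step and per unit of cost. Here $\alpha$ is the risk level, and $d$ bounds the importance ratio on every history, as in Lim et al. (2023). Their last appendix gives certificates from realized trajectories, but the width of those certificates need not vanish as data accumulate.

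We ask how far this guarantee can be improved. Our starting point is the difference between executing a policy and simulating it. In execution, the observation comes from a hidden state that the particles may have missed, so the weights can look healthy while the filter fails. In simulation, the observation can come from one of the particles. A state that the filter would have missed then appears as a single very heavy particle. We show that this signal detects every failure of the approximation, on average over simulations. Our contributions are:

1. **Guarantees without a Rényi bound.** For the simulator of Section 2.3, we bound the value gap of any policy by the simulated effective sample size (Theorem 4.2). The policy may inspect its particles, and the filter may resample. This gives a computable end-to-end certificate (Corollary 4.4).
2. **A tail-sensitive bound.** For policies that depend only on the history, the gap is controlled by the CVaR of the simulated weights themselves (Theorem 4.3).
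3. **A lower bound for all planners.** For $\alpha\le1/2$, even when the effective sample size is at least $N/6$, no planner with $N$ prior samples avoids the factor $1/\alpha$ or the square-root dependence on depth and $\log|A|$ (Theorem 5.1).
4. **A lower bound for each model.** For history policies, $\alpha<1$ and an atomlessness condition, the same weights bound the worst-case gap over costs from below (Theorem 5.2). The effective sample size of the deployed filter gives no guarantee (Proposition 5.3).

## 2 Preliminaries

### 2.1 Conditional Value-at-Risk

For $\alpha\in(0,1]$, let $\mathrm{CVaR}_\alpha(Y)\triangleq\inf_w\{w+\mathbb E(Y-w)^+/\alpha\}$ (Rockafellar and Uryasev, 2000). For $Y\in[0,1]$ we use two standard consequences:

$$\mathrm{CVaR}_\alpha(Y)=\int_0^1\min\{P(Y>u)/\alpha,\,1\}\,du, \tag{1}$$

$$\mathbb E[YF]\le\alpha\,\mathrm{CVaR}_\alpha(Y)\quad\text{whenever }0\le F\le1,\ \mathbb EF\le\alpha. \tag{2}$$

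### 2.2 Partially Observable Markov Decision Process

Let $M=(X,A,Z,\mathcal T,O,c,\gamma,T,b_0)$ be a POMDP with standard Borel state and observation spaces and a finite action set. The observation model $O(z\mid x)$ is a density with respect to a $\sigma$-finite measure. The cost $c(x,a)$ takes values in an interval of length $\Delta\rho$. Decisions are made at times $k=0,\dots,T$. The discount is $\gamma\in(0,1]$, and $G\triangleq\sum_{k=0}^T\gamma^k$.

The belief $b_k$ is the posterior given the history $h_k=(a_0,z_1,\dots,a_{k-1},z_k)$. The CVaR cost $c_\alpha(b,a)$ is $\mathrm{CVaR}_\alpha$ of $c(x,a)$ for $x\sim b$. We write $bf$ for $\int f\,db$.

### 2.3 Particle Belief MDP with Resampling

The particle belief $\bar b_0$ consists of $N$ independent, equally weighted draws from $b_0$. After action $a_k$, the filter performs four steps.

1. It may resample, according to a fixed rule that depends on the history and the particles. Resampling replaces particles of normalized weights $\tilde w_j$ by $N$ equally weighted copies. The offspring counts must have means $N\tilde w_j$ and be negatively associated.
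2. It propagates the particles independently through $\mathcal T$, obtaining states $x'_j$ with the weights $w'_j$ left by step 1.
3. It receives an observation $z_{k+1}$.
4. It multiplies the weights by $O(z_{k+1}\mid x'_j)$ and normalizes them.

Negative association means that nondecreasing functions of disjoint sets of counts have nonpositive covariance (Joag-Dev and Proschan, 1983). It holds for multinomial, residual and stratified resampling, but can fail for systematic resampling (Gerber et al., 2019).

In the particle belief MDP $M_P$, the observation in step 3 is drawn from

$$\hat p_{k+1}(z)\triangleq\sum_j w'_j\,O(z\mid x'_j). \tag{3}$$

The state that generates the observation is therefore kept as a particle. The generator of Lim et al. (2023) draws an extra successor for this purpose and discards it. The two generators agree when transitions are deterministic. Proposition 5.3 shows that the difference matters in general.

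## 3 Problem Formulation

A *policy* $\sigma$ may use the history, the particle beliefs computed so far, and private randomness. This includes an online planner that replans from its particles at every step. A *history policy* is a deterministic function of the history alone, such as a function of the exact belief.

Each policy induces two laws. Under the *execution law* $P_{\rm ex}$, observations come from the true POMDP. Under the *simulation law* $P_{\rm sim}$, they come from (3). Define the true, simulated and self-assessed values by

$$V_M^\sigma\triangleq\mathbb E_{\rm ex}\sum_{k=0}^T\gamma^kc_\alpha(b_k,a_k),\qquad V_{M_P}^\sigma\triangleq\mathbb E_{\rm sim}\sum_{k=0}^T\gamma^kc_\alpha(\bar b_k,a_k),$$

$$\tilde V^\sigma\triangleq\mathbb E_{\rm ex}\sum_{k=0}^T\gamma^kc_\alpha(\bar b_k,a_k).$$

All three average over the root particles. If all weights vanish during execution, the policy continues in any prescribed way, and the reported cost is any value in the cost range. The coupling proof and the experimental metric of Pariente and Indelman both evaluate particle costs along true observation sequences, as $\tilde V^\sigma$ does. Let $V_M^*$ be the infimum of $V_M^\pi$ over history policies, and $V_{M_P}^*$ the infimum of $V_{M_P}^\sigma$ over all policies.

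*Family* $i$ consists of the descendants of root particle $i$. Let $\mu_{k,i}$ be the part of $\bar b_k$ carried by this family, and let $m_{k,i}$ be its total weight. Define

$$\hat\kappa_k\triangleq\sum_{i=1}^Nm_{k,i}^2,\qquad\kappa_k\triangleq\mathbb E_{\rm sim}\hat\kappa_k. \tag{4}$$

Without resampling, $1/\hat\kappa_k$ is the usual effective sample size. We seek upper bounds on the gaps between the three values in terms of $\kappa_k$, and lower bounds that show how much of each upper bound is necessary.

### 3.1 Comparison with Prior Guarantees

1. **Divergence-based bounds** require prior knowledge of the model. Lim et al. (2023) and Pariente and Indelman (2026) assume a bounded importance ratio and do not resample. Pournaderi (2026) sharpens weighted empirical-CDF concentration, still under a bounded ratio. The robust extension of Caduri Kalif and Indelman (2026) takes a particle belief guarantee as a hypothesis.
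2. **Weight diagnostics** are computable, but do not in general certify accuracy. Chatterjee and Diaconis (2018) prove that a small expected maximal weight is necessary for importance sampling to succeed, and show by example that it is not sufficient. Proposition 5.3 adapts their example. Chan and Lai (2013) and Lee and Whiteley (2018) use families to construct consistent variance estimators. Lemma 4.1 is a many-family counterpart, in inequality form, of the two-family identity of Lee and Whiteley.
3. **Validation on simulated data** uses the fact that the generating state is an exact posterior draw (Grosse et al., 2015). The associated change of measure rests on the unbiased particle likelihood (Del Moral, 2004) and underlies particle MCMC (Andrieu et al., 2010). Huggins and Roy (2019) use it to study the *expected* particle measure. A CVaR cost also depends on fluctuations around that expectation, and a planner can select its actions to exploit them.

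To our knowledge, none of these approaches gives a finite-sample value guarantee for particle-dependent policies without a regularity condition on $\mathcal T$ and $O$.

## 4 Approximation Guarantees without a Rényi Bound

Fix a depth $k$ and a sequence $g=(h_k,a_k)$. Let $\Lambda(g)$ be the true likelihood of its observations given its actions. Let $\hat\Lambda=\prod_{n=1}^k\hat p_n(z_n)$ be the filter's estimate, and put $R\triangleq\hat\Lambda/\Lambda(g)$. We write $\mathbb E_g$ for expectation over the filter run on the fixed sequence $g$.

Resampling makes the families dependent. The following lemma shows that their product moments are nevertheless bounded as if they were independent.

**Lemma 4.1 (Product Inequality).** *If $\Lambda(g)>0$, then for all constants $s_i\ge0$ and bounded measurable $f_i\ge0$,*

$$\mathbb E_g[R\,\mu_{k,i}f_i]=\frac{b_kf_i}N,\qquad\mathbb E_g\prod_{i=1}^N(s_i+R\,\mu_{k,i}f_i)\le\prod_{i=1}^N\Big(s_i+\frac{b_kf_i}N\Big).$$

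Put $B_k\triangleq|A|^{k+1}$ for a general policy and $B_k\triangleq1$ for a history policy. Let $L_k\triangleq\ln(1+2B_k)$.

**Theorem 4.2 (Approximation for Any Policy).** *In the setting of Section 2, every policy $\sigma$ satisfies*

$$|V_M^\sigma-V_{M_P}^\sigma|\le\varepsilon(\sigma)\triangleq\frac{4\Delta\rho}{\alpha}\sum_{k=0}^T\gamma^k\sqrt{\kappa_kL_k},\qquad|\tilde V^\sigma-V_{M_P}^\sigma|\le\alpha\,\varepsilon(\sigma).$$

For history policies, the dependence on $\alpha$ improves when heavy families are rare. Under $P_{\rm sim}$, draw a particle from $\bar b_k$ and let $m_k^*$ be the weight of its family. Then $\mathbb E_{\rm sim}m_k^*=\kappa_k$. Define $\chi_k\triangleq\mathrm{CVaR}_\alpha(m_k^*)$, so that $\kappa_k\le\chi_k\le\kappa_k/\alpha$.

**Theorem 4.3 (Tail-Sensitive Approximation).** *In the same setting, every history policy $\pi$ satisfies*

$$0\le V_M^\pi-V_{M_P}^\pi\le10\,\Delta\rho\sum_{k=0}^T\gamma^k\sqrt{\chi_k/\alpha}.$$

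*Proof sketch.* The density of $P_{\rm sim}$ with respect to $P_{\rm ex}$ is $R$. By Lemma 4.1, the measure $R\bar b_k$ is exponentially unlikely to give a set too much mass unless some families are heavy. Exponential control pays for the choice among $B_k$ action sequences. Missing mass cannot be controlled in this way. However, $\mathbb E_{\rm ex}R=1$, so mass missing from one set is balanced on average by an excess on its complement. Formula (1) converts these estimates into CVaR bounds. Full proofs are in Appendices A–C. ∎

**Corollary 4.4 (End-to-End Certificate).** *Every policy $\sigma$ satisfies*

$$V_{M_P}^*\le V_M^*\le V_M^\sigma\le V_{M_P}^\sigma+\varepsilon(\sigma). \tag{5}$$

*Fix $\sigma$ and simulate $n$ independent episodes of $M_P$, each with fresh root particles. Let $\hat V$ be the average return and $\hat K$ the average of $G^{-1}\sum_k\gamma^k\hat\kappa_k$. With probability at least $1-\delta$,*

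$$|V_M^\sigma-\hat V|\le\Delta\rho\,G\left[\sqrt{\frac{\ln(3/\delta)}{2n}}+\frac{4\sqrt{L_T}}\alpha\left(\sqrt{\hat K}+\sqrt{\frac{2\ln(3/\delta)}n}\right)\right].$$

*Proof.* The first inequality in (5) follows from Theorem 4.3. The second holds because $\sigma$ is a history policy once all its random seeds, including the filter's, are fixed. The third is Theorem 4.2.

Let $\bar\kappa=\mathbb E\hat K$ and $t=\ln(3/\delta)$. Jensen's inequality gives $\varepsilon(\sigma)\le4\Delta\rho\,G\sqrt{L_T\bar\kappa}/\alpha$. The multiplicative Chernoff bound gives $\bar\kappa\le\hat K+\sqrt{2\bar\kappa t/n}$, and hence $\sqrt{\bar\kappa}\le\sqrt{\hat K}+\sqrt{2t/n}$, except with probability $e^{-t}$. Hoeffding's inequality bounds $|\hat V-V_{M_P}^\sigma|$ by the first term, except with probability $2e^{-t}$. ∎

By (5), an optimal policy of $M_P$ has true regret at most $\varepsilon(\sigma)$. Only the weights under that one policy enter the bound.

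**Remark 4.5 (Instantiations).**

- **Bounded importance ratio.** Suppose there is no resampling and $\prod_nO(z_n\mid x_n)\le d\,\Lambda(g)$ along almost every prior trajectory, as in Lim et al. (2023). Then $Rm_{k,i}\le d/N$, so $\kappa_k=\mathbb E_{\rm ex}[R\hat\kappa_k]\le d/N$. For history policies, all three values lie within $9\Delta\rho\,G\sqrt{d/N}/\alpha$ of each other. For values averaged over the root particles, this replaces the factor $d^2$ of Pariente and Indelman by $\sqrt d$.
- **Exponential importance ratio.** Suppose $\mathcal T(\cdot\mid x,a)$ does not depend on $x$, the one-step ratio is at most $d_1$, and resampling is multinomial at every step. The new weights are independent of the family labels, and two distinct offspring share a label with probability $\hat\kappa_k$. The preceding calculation, applied to one step, gives $\kappa_{k+1}\le\kappa_k+d_1/N$. Thus $\kappa_k\le(1+kd_1)/N$, although $d$ can equal $d_1^k$.

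## 5 Lower Bounds

The first lower bound applies to any use of the root particles, including methods that never form a particle belief.

**Theorem 5.1 (Lower Bound for All Planners).** *Let $\alpha\le1/2$, $N\ge1$, $|A|\ge2$ and $1\le D\le T$. There is a finite family of finite POMDPs, with deterministic transitions and costs in $\{0,1\}$, whose members differ only in $b_0$ and have the following properties.*

1. *Without resampling, $\kappa_k\le6/N$ for every member, policy and depth.*
2. *Any planner $\sigma$ that knows the family, but is given only $N$ independent samples of $b_0$ before acting, satisfies on some member*

$$V_M^\sigma-V_M^*\ge\frac1{20}\Big(\sum_{k=D}^T\gamma^k\Big)\min\left\{1,\ \frac1\alpha\sqrt{\frac{D\ln|A|}N}\right\}. \tag{6}$$

The proof is in Appendix D. Solving $M_P$ exactly is one such planner. For it, (5) shows that the right side of (6) also bounds $V_M^\sigma-V_{M_P}^\sigma$ from below. With $\gamma=1$ and $T=2D$, this matches $\min\{\Delta\rho\,G,\varepsilon(\sigma)\}$ up to a universal constant, simultaneously in $\alpha$, $N$, $D$ and $|A|$. The importance ratio in this family is $\lceil1/(2\alpha)\rceil$. The theorem therefore shows that $1/\alpha$ is necessary at a given effective sample size, and makes no such claim at a given $d$.

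The second lower bound holds model by model. Say that *the state separates families* if there is a measurable $\psi:X\to[0,1)$ such that, almost surely at every depth:

- $\psi$ has an atomless law under $b_k$;
- two particles have the same value of $\psi$ exactly when they belong to the same family.

Without resampling, this holds whenever $b_0$ and the transition kernels are atomless. With resampling, it holds whenever the state has a static coordinate with an atomless prior.

**Theorem 5.2 (Lower Bound for Each Model).** *Fix $b_0$, $\mathcal T$, $O$, the resampling rule and a history policy $\pi$, and suppose the state separates families. Let $\mathcal E$ be the supremum of $V_M^\pi-V_{M_P}^\pi$ over costs with values in $[0,1]$. Then*

$$\mathcal E\ge\frac{1-\alpha}2\sum_{k=0}^T\gamma^k\,\mathbb E_{\rm sim}\frac{\hat\kappa_k}{\sqrt{3\alpha\hat\kappa_k+\max_im_{k,i}^2}}\ge\frac{1-\alpha}4\sum_{k=0}^T\gamma^k\,\mathbb E_{\rm sim}\sqrt{\hat\kappa_k}. \tag{7}$$

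*If there is no resampling, then also $\mathcal E\le\alpha^{-1}\sum_k\gamma^k\,\mathbb E_{\rm sim}\sqrt{\hat\kappa_k}$.*

The proof is in Appendix E. Fix $\alpha<1$, $\gamma$ and $T$, and take any sequence of models and particle counts satisfying the hypotheses. Since $\sqrt{\hat\kappa_k}\ge\hat\kappa_k$, Theorems 4.2 and 5.2 give

$$\mathcal E\to0\quad\Longleftrightarrow\quad\max_{k\le T}\kappa_k\to0.$$

In this class, any hypothesis that guarantees accuracy for all bounded costs must therefore imply ours.

Theorem 4.3 is also tight. With uninformative observations and no resampling, $\chi_k=1/N$. For $\alpha\le1/2$ and $N\ge1/\alpha$, the first bound in (7) is then at least $G/(8\sqrt{\alpha N})$.

Finally, the weights have to be measured in the right experiment.

**Proposition 5.3 (Failure of the Deployed Effective Sample Size).** *For every $\alpha<1$, $N\ge1$ and $\eta>0$, there is a finite POMDP with one action, $T=1$ and costs in $\{0,1\}$ such that, without resampling,*

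$$c_\alpha(b_1,a_1)=1,\qquad c_\alpha(\bar b_1,a_1)=0,\qquad\hat\kappa_1\le\frac2{(1-\alpha)N}$$

*with $P_{\rm ex}$-probability at least $1-\eta-e^{-(1-\alpha)N/8}$. The same holds under a simulator that discards the successor generating the observation.*

*Proof.* The initial state is fixed. With probability $\alpha$, the next state has cost 1 and lies in a uniformly random cell $j\in\{1,\dots,K\}$, which it emits as the observation. Otherwise it has cost 0 and emits a uniformly random cell. Every posterior gives mass $\alpha$ to cost 1, so its CVaR cost is 1.

In both experiments, $z_1$ is independent of the propagated particles. Some costly particle lies in cell $z_1$ with probability at most $N/K$, and we take $K\ge N/\eta$. Otherwise only the costless particles survive, with equal weights. By the Chernoff bound, there are at least $(1-\alpha)N/2$ of them, except with probability $e^{-(1-\alpha)N/8}$. ∎

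Under (3), a costly particle generates the observation with probability $\alpha$. For large $K$ it then takes almost all the weight, so $\kappa_1$ detects the failure.

## 6 Conclusion

For values averaged over the root particles, the Rényi assumption in CVaR-cost planning can be replaced by a statistic of the planner's own simulations. The resulting guarantee covers particle-dependent policies and negatively associated resampling. Theorem 5.1 shows that its rate is optimal in the worst case for $\alpha\le1/2$ without discounting. Theorem 5.2 shows that, for history policies and $\alpha<1$, its condition is necessary whenever the state separates families.

**Limitations and future work.** The certificate assumes a correct model and requires independent simulated episodes of the whole policy. It does not apply to statistics collected adaptively inside one search tree. Its constants make it vacuous at $N=200$ and $\alpha=0.1$, the experimental setting of Pariente and Indelman. Root families also ignore filter forgetting, so the bound can be conservative for mixing models with resampling. A version based on recent ancestors would be a useful extension.

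## Appendix A: Product Inequality and Change of Measure

If all weights vanish, we set $\hat\Lambda$ and all family measures to zero from then on.

### A.1 Proof of Lemma 4.1

Define $\phi_{k,i}=f_i$ and, for $n<k$,

$$\phi_{n,i}(x)=\int O(z_{n+1}\mid x')\,\phi_{n+1,i}(x')\,\mathcal T(dx'\mid x,a_n).$$

Bayes' rule gives $b_0\phi_{0,i}=\Lambda(g)\,b_kf_i$. Let $\hat\Lambda_n$ be the likelihood estimate after $n$ steps, with $\hat\Lambda_0=1$, and put $Y_{n,i}=\hat\Lambda_n\,\mu_{n,i}\phi_{n,i}$.

Condition on the filter up to time $n$. Let $W_j$ be the total weight of the copies of particle $x_j$ after step 1, so $W_j=\tilde w_j$ if no resampling occurs. The normalization in step 4 cancels the factor $\hat p_{n+1}(z_{n+1})$, giving

$$Y_{n+1,i}=\hat\Lambda_n\sum_{l\text{ in family }i}w'_l\,O(z_{n+1}\mid x'_l)\,\phi_{n+1,i}(x'_l).$$

Given the outcome of step 1, these variables are independent across $i$, with means

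$$\hat\Lambda_n\sum_{j\text{ in family }i}W_j\,\phi_{n,i}(x_j).$$

Since $\mathbb EW_j=\tilde w_j$, each $(Y_{n,i})_n$ is a nonnegative martingale. The displayed means are nonnegative, nondecreasing functions of disjoint blocks of $(W_j)$. Repeated use of negative association therefore gives

$$\mathbb E_g\Big[\prod_i(s_i+Y_{n+1,i})\ \Big|\ \text{filter up to time }n\Big]\le\prod_i(s_i+Y_{n,i}).$$

The $Y_{0,i}$ are independent, with means $\Lambda(g)\,b_kf_i/N$. Replacing $f_i$ by $f_i/\Lambda(g)$ proves both claims. ∎

The same martingale with $f_i=1$ shows that $\hat\Lambda=0$ almost surely when $\Lambda(g)=0$.

### A.2 The Two Laws

Let $\xi$ collect the random seeds of the filter and the policy. Let $I(\xi,g)$ indicate that the policy chooses the actions in $g$ when it receives the observations in $g$. Given $\xi$, the policy is deterministic, and the observations are generated sequentially from the true or the particle predictive densities. Hence

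$$P_{\rm ex}(d\xi,dg)=P(d\xi)\,I(\xi,g)\,\Lambda(g)\,dg,\qquad P_{\rm sim}(d\xi,dg)=P(d\xi)\,I(\xi,g)\,\hat\Lambda(\xi,g)\,dg,$$

where $dg$ uses counting measure on actions. For every $Y(\xi,g)\ge0$, it follows that

$$\mathbb E_{\rm sim}Y=\mathbb E_{\rm ex}[RY],\qquad\mathbb E_{\rm ex}R=1,\qquad\mathbb E_{\rm ex}Y\le B_k\sup_{g:\Lambda(g)>0}\mathbb E_gY. \tag{8}$$

For the last inequality, use $I\le1$ and $\int\Lambda\,dg=|A|^{k+1}$. For a history policy, $I$ does not depend on $\xi$. Then $\xi$ and $g$ are independent under $P_{\rm ex}$, and $B_k=1$ suffices.

## Appendix B: Excess Mass Bound

Fix $k$ and drop it from the notation. Write $\mu=\sum_i\mu_i$. Test functions may depend measurably on $g$, but not on $\xi$. The products below have the form used in betting-based confidence bounds (Waudby-Smith and Ramdas, 2024).

**Lemma B.1 (Excess Mass).**

*(a) Let $f_1,f_2:X\to[0,1]$ and $S=\max_j(R\mu f_j-bf_j)^+$. For any policy, $\mathbb E_{\rm ex}S\le4\sqrt{\kappa L}$.*

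*(b) Let $f:X\to[0,1]$ satisfy $bf\le\alpha$ for every $g$. For a history policy, $\mathbb E_{\rm ex}(R\mu f-bf)^+\le5.4\sqrt{\alpha\chi}$.*

*Proof.* For $\lambda>0$, let

$$H_f=e^{-\lambda bf}\prod_i(1+\lambda R\mu_if).$$

Lemma 4.1 gives $\mathbb E_gH_f\le1$, so $\mathbb E_{\rm ex}H_f\le B$ by (8). Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$,

$$R\mu f-bf\le\frac{\ln H_f}\lambda+\lambda R\sum_i(\mu_if)^2\qquad\text{on }\{R\le2\}. \tag{9}$$

**Part (a), the event $R\le2$.** In (9), bound $\ln H_{f_j}$ by $\ln(1+H_{f_1}+H_{f_2})$ and the sum by $\hat\kappa$. Jensen's inequality and (8) give

$$\mathbb E_{\rm ex}[S;R\le2]\le L/\lambda+\lambda\,\mathbb E_{\rm sim}[\hat\kappa;R\le2].$$

**Part (a), the event $R>2$.** Since $S\le R$, this event contributes at most $P_{\rm sim}(R>2)$. Let $H_{\mathbf 1}$ denote $H_f$ for $f\equiv1$. The polynomial $r\mapsto\prod_i(1+\lambda rm_i)-1$ has nonnegative coefficients and no constant term. Its value at 2 is therefore at most $2/R$ times its value at $R$. Thus

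$$e^{\lambda-2\lambda^2\hat\kappa}\le e^{-\lambda}\prod_i(1+2\lambda m_i)\le1+2H_{\mathbf 1}/R.$$

Taking logarithms gives $1\le\lambda^{-1}\ln(1+2H_{\mathbf 1}/R)+2\lambda\hat\kappa$ on this event. By (8), $\mathbb E_{\rm sim}[H_{\mathbf 1}/R]\le B$. Jensen's inequality then yields

$$P_{\rm sim}(R>2)\le L/\lambda+2\lambda\,\mathbb E_{\rm sim}[\hat\kappa;R>2].$$

The two contributions sum to at most $2L/\lambda+2\lambda\kappa$. Choosing $\lambda=\sqrt{L/\kappa}$ proves (a).

**Part (b), two moment bounds.** Let $x^*$ be the particle drawn in the definition of $m^*$. For a history policy, (8) and Lemma 4.1 give

$$\mathbb E_{\rm sim}f(x^*)=\mathbb E_{\rm sim}\mu f=\mathbb E_{\rm ex}bf\le\alpha.$$

Apply (2) to $Y=m^*$, first with $F=f(x^*)$ and then with $F=\mu f$:

$$\mathbb E_{\rm sim}\sum_im_i\,\mu_if\le\alpha\chi,\qquad\mathbb E_{\rm sim}[\hat\kappa\,\mu f]\le\alpha\chi. \tag{10}$$

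**Part (b), the event $R\le2$.** Use (9), $\ln H_f\le\ln(1+H_f)$, $\mu_if\le m_i$ and (10). The contribution is at most $(\ln2)/\lambda+\lambda\alpha\chi$. Its minimum over $\lambda$ is $2\sqrt{\alpha\chi\ln2}\le1.67\sqrt{\alpha\chi}$.

**Part (b), the event $R>2$.** The contribution is at most $\mathbb E_{\rm sim}[\mu f;R>2]$. For a new $\lambda>0$, put

$$H^{(i)}=e^{-\lambda}\prod_{j\ne i}(1+\lambda Rm_j).$$

Apply Lemma 4.1 with $(s_i,f_i)=(0,f)$ and $(s_j,f_j)=(1,\lambda)$ for $j\ne i$. This gives $\mathbb E_g[R\,(\mu_if)H^{(i)}]\le\alpha/N$, so

$$\mathbb E_{\rm sim}\sum_i(\mu_if)H^{(i)}\le\alpha.$$

On $\{R>2\}$ we have $\ln H^{(i)}\ge\lambda(1-2m_i-2\lambda\hat\kappa)$. Since $\ln y\le y/e$,

$$1\le\frac{H^{(i)}}{e\lambda}+2m_i+2\lambda\hat\kappa.$$

Multiply by $\mu_if$, sum over $i$, and use (10):

$$\mathbb E_{\rm sim}[\mu f;R>2]\le\alpha\Big(\frac1{e\lambda}+2\chi+2\lambda\chi\Big).$$

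The minimum over $\lambda$ is $\alpha(2\chi+2\sqrt{2\chi/e})$. This is at most $3.72\sqrt{\alpha\chi}$, because $\alpha,\chi\le1$. Adding the two contributions proves (b). ∎

## Appendix C: Proofs of Theorems 4.2 and 4.3

Rescale the cost to $[0,1]$. Fix $k$ and $u\in[0,1]$, and put

$$f=\mathbf 1\{c(\cdot,a_k)>u\},\qquad p=bf,\qquad U=R\mu f.$$

By (1) and (8), the depth-$k$ term of $V_M^\sigma-V_{M_P}^\sigma$ is $\gamma^k\int_0^1\Delta(u)\,du$, where

$$\Delta(u)=\mathbb E_{\rm ex}\big[\min\{p/\alpha,1\}-\min\{U/\alpha,R\}\big].$$

It suffices to bound $\Delta(u)$ uniformly in $u$.

### C.1 Proof of Theorem 4.2

A difference of two minima is at most the larger of the two coordinate differences. Lemma B.1(a) with the pair $(f,1)$ therefore gives

$$-\Delta(u)\le\mathbb E_{\rm ex}\max\{(U-p)/\alpha,\ R-1\}\le4\sqrt{\kappa L}/\alpha.$$

For the other direction, add $(R-1)/\alpha$, which has mean zero:

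$$\begin{aligned}\Delta(u)&\le\mathbb E_{\rm ex}\max\{(p-U)/\alpha,\ 1-R\}\\&=\frac1\alpha\,\mathbb E_{\rm ex}\max\{R\mu(1-f)-b(1-f),\ (1-\alpha)(R-1)\}.\end{aligned}$$

Lemma B.1(a) with the pair $(1-f,1)$ bounds this by $4\sqrt{\kappa L}/\alpha$. This proves the first claim.

The total variation distance between the two laws at depth $k$ is $\mathbb E_{\rm ex}(R-1)^+\le4\sqrt{\kappa L}$. The depth-$k$ terms of $\tilde V^\sigma$ and $V_{M_P}^\sigma$ integrate the same $[0,1]$-valued function against these laws. This proves the second claim. ∎

### C.2 Proof of Theorem 4.3

For a history policy, conditioning on $g$ under $P_{\rm ex}$ gives $\mathbb E_g$. We have $\mathbb E_gU=p$ and $\mathbb E_gR=1$, so Jensen's inequality gives $\Delta(u)\ge0$.

Let $f'=f$ if $p\le\alpha$, and $f'=(\alpha/p)f$ otherwise. Put $p'=bf'=\min\{p,\alpha\}$ and $U'=R\mu f'\le U$. Then $\min\{p/\alpha,1\}=\mathbb E_gU'/\alpha$. Since $p'\le\alpha$,

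$$\Delta(u)\le\mathbb E_{\rm ex}(U'/\alpha-R)^+\le\frac1\alpha\,\mathbb E_{\rm ex}(U'-p')^++\mathbb E_{\rm ex}(1-R)^+.$$

The last term equals $\mathbb E_{\rm ex}(R-1)^+$. Lemma B.1 and $\kappa\le\chi$ now give

$$\Delta(u)\le5.4\sqrt{\chi/\alpha}+4\sqrt{\kappa\ln3}\le10\sqrt{\chi/\alpha}.\qquad∎$$

## Appendix D: Proof of Theorem 5.1

**Construction.** Put

$$K=\Big\lceil\frac1{2\alpha}\Big\rceil,\qquad J=|A|^D,\qquad\theta=\min\Big\{1,\sqrt{\frac{\ln J}{24\alpha^2N}}\Big\}.$$

A member of the family is indexed by action strings $s_1,\dots,s_K\in A^D$. The state records the time and the past actions, and has a static hidden part distributed as follows.

- With probability $1-2\alpha$, the state is *sheltered*.
- Otherwise it is *exposed*. It then carries a uniformly random cell $j\in\{1,\dots,K\}$ and, given $j$, independent bits $(y_s)_{s\in A^D}$. The bit $y_{s_j}$ has mean $(1-\theta)/2$, and all other bits are fair.

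At time 1, an exposed state emits its cell and a sheltered state emits a uniformly random cell. Later observations are constant. At each time $k\ge D$, an exposed state has cost $y_{(a_1,\dots,a_D)}$. All other costs are zero.

The observation $z_1$ is uniform. Given $z_1=j$, the state is exposed in cell $j$ with probability $2\alpha$. The CVaR cost at each time $k\ge D$ is therefore $1-\theta$ if $(a_1,\dots,a_D)=s_j$, and 1 otherwise.

**Effective sample size.** We have $\kappa_0=1/N$. For $k\ge1$, write $Rm_i=w_i/N$. Under $P_{\rm ex}$ and given $z_1$, the $w_i$ are independent. Each equals 1 with probability $1-2\alpha$, equals $K$ with probability $2\alpha/K$, and is zero otherwise. Thus $\mathbb Ew_i=1$ and $\mathbb Ew_i^2=1-2\alpha+2\alpha K\le2$.

Considering $R\ge1/2$ and $R<1/2$ separately gives

$$R\hat\kappa\le2\sum_i(Rm_i)^2+2(1-R)^2.$$

Taking expectations and using (8) yields $\kappa_k\le4/N+2/N=6/N$.

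**Regret.** We use Fano's method. Draw $s_1,\dots,s_K$ independently and uniformly. Fix $j$ and condition on the other strings. Let $\hat s_j$ be the string that the planner plays after observing $z_1=j$. It is a function of the $N$ samples and private randomness. Put $q=P(\hat s_j=s_j)$.

Compare with the experiment in which all bits in cell $j$ are fair. There the samples are independent of $s_j$, so the success probability is $1/J$. Let $\mathrm{kl}$ denote binary relative entropy. A sample is exposed in cell $j$ with probability $2\alpha/K\le4\alpha^2$, and $\mathrm{kl}((1-\theta)/2,1/2)\le\theta^2$. The data processing inequality gives

$$\mathrm{kl}(q,1/J)\le4\alpha^2N\theta^2\le\tfrac16\ln J.$$

On the other hand, $\mathrm{kl}(3/4,1/J)>\frac16\ln J$. For $J=2$, the left side exceeds $0.130$ and the right side is below $0.116$. For $J\ge3$, use $\mathrm{kl}(3/4,1/J)\ge\frac34\ln J-0.563$ and $\frac7{12}\ln3>0.64$. Since $\mathrm{kl}(\cdot,1/J)$ increases on $[1/J,1]$, we obtain $q<3/4$.

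The regret averaged over the family is thus at least $(\theta/4)\sum_{k=D}^T\gamma^k$. Some member attains this average, and $4\sqrt{24}<20$ gives (6). ∎

## Appendix E: Proof of Theorem 5.2

**A random cost.** Let $\eta_0,\dots,\eta_{2^n-1}$ be independent Bernoulli($\alpha$) variables, and set $c_n(x,a)=\eta_{\lfloor2^n\psi(x)\rfloor}$. The policy and resampling rule are fixed, so neither $P_{\rm ex}$ nor $P_{\rm sim}$ depends on this cost.

Given the history, $b_k(c_n=1)$ has mean $\alpha$. Its variance is at most the largest mass that the law of $\psi$ under $b_k$ gives to an interval of length $2^{-n}$. This mass tends to zero by atomlessness. The true CVaR cost, averaged over $\eta$, therefore tends to 1.

Given the particle belief, distinct families lie in distinct dyadic intervals for all large $n$. Then $\bar b_k(c_n=1)$ has the law of $\alpha+W$, where $W=\sum_im_i(\eta'_i-\alpha)$ and the $\eta'_i$ are independent Bernoulli($\alpha$) variables. Since $\mathbb EW=0$, the averaged particle cost is

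$$\mathbb E\min\{1+W/\alpha,\,1\}=1-\frac{\mathbb E|W|}{2\alpha}.$$

**Anticoncentration.** Put $v=\alpha(1-\alpha)$, and assume $\alpha<1$, since otherwise (7) follows from Theorem 4.3. Then

$$\mathbb EW^2=v\hat\kappa,\qquad\mathbb EW^4\le v\sum_im_i^4+3v^2\hat\kappa^2\le v\hat\kappa\big(\max_im_i^2+3\alpha\hat\kappa\big).$$

Hölder's inequality gives

$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{v\hat\kappa}{\sqrt{\max_im_i^2+3\alpha\hat\kappa}}.$$

The supremum $\mathcal E$ is at least the gap averaged over $\eta$. Sum over depths and let $n\to\infty$, using dominated convergence. This proves the first inequality in (7). The second follows from $\max_im_i^2\le\hat\kappa$ and $\alpha\le1$.

**Upper bound without resampling.** Use the notation of Appendix C. For a history policy, $g$ has the same law under $P_{\rm ex}$ and $P_{\rm sim}$, because $\mathbb E_gR=1$. Under $P_{\rm ex}$ and given $g$, the variables $\zeta_i=R\mu_i(f-p)$ are independent and centered, and $|\zeta_i|\le Rm_i$. Symmetrization gives $\mathbb E_g|\sum_i\zeta_i|\le2\,\mathbb E_g(\sum_i\zeta_i^2)^{1/2}$. Hence

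$$\Delta(u)\le\frac{\mathbb E_{\rm sim}(p-\mu f)^+}\alpha=\frac{\mathbb E_{\rm ex}|\sum_i\zeta_i|}{2\alpha}\le\frac{\mathbb E_{\rm ex}[R\sqrt{\hat\kappa}]}\alpha=\frac{\mathbb E_{\rm sim}\sqrt{\hat\kappa}}\alpha.$$

Integrating over $u$ and summing over depths completes the proof. ∎
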